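# Distributed Nonparametric Estimation over Besov Balls: Optimal Rates under $L^s$ Losses for Any Number of Samples per Terminal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ terminals observes $n$ i.i.d. samples and sends $l$ bits, from which an unknown function is estimated. Yuan, Guo and Huang found the minimax rate within logarithmic factors for Sobolev balls under the $L^2$ loss, and proposed extending it to Besov balls and $L^s$ losses. We give this extension for all $m,n$, all $l\ge4$, all balls $B^r_{p,q}$ with $r>1/p$, and all $1\le s\le\infty$. For density estimation and binary regression our bounds match up to constants, except at $s=p(r+1)$ and $s=p(2r+1)$. At these two values, and for Gaussian, Poisson and heteroskedastic regression, they match up to logarithmic factors. The rate has a phase that occurs neither under the $L^2$ loss nor with one sample per terminal. The protocol recovers wavelet coefficients digit by digit through sequential tests. The lower bound combines Poissonization with a truncation of the likelihood ratio.

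## I. Introduction

When data are spread over many terminals, the accuracy of estimation depends on how many samples each terminal holds and how many bits it may send. Yuan, Guo and Huang [1] described this dependence for function estimation, with no restriction on the relative sizes of these quantities. Their theorem concerns a Sobolev ball under the $L^2$ loss and leaves a polylogarithmic gap. In their Remark 2 they propose Besov balls and $L^s$ losses as a further direction.

This paper treats that problem. In the setting of [1], the hardest functions oscillate everywhere at one scale, and it suffices to estimate all coefficients at that scale. For larger $s$, the error may come from a few coefficients of unknown position, scale and size. The terminals must then find these coefficients together, although none of them may be able to see the coefficients alone.

### A. Our Contributions

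We give one explicit rate for all $(m,n,l)$, all Besov balls with $r>1/p$, and all $L^s$ losses, including the supremum norm. It applies to the five models of [1].

For density estimation and binary regression the rate is exact up to constants, apart from two values of $s$. For the other three models, away from those values, the two bounds on the risk differ by at most a factor of order $\log^2(emn)$.

We also find a new phase. For $p(r+1)<s<p(2r+1)$, the risk can be polynomially larger than both the risk due to everywhere oscillating functions and the risk due to a single spike.

The protocol is sequential, as in [1]. It uses only private randomness and assumes that the class is known. The lower bounds allow public randomness.

### B. Comparisons with Related Works

The centralized theory for Besov balls is due to Donoho, Johnstone, Kerkyacharian and Picard [2]. For density estimation with $n=1$, Acharya, Canonne, Singh and Tyagi [3] obtained the rates up to constants for $s\le p$ and up to logarithms otherwise. The works [4], [5] consider many samples per terminal, under the $L^2$ loss or, for Hölder balls, the supremum norm. The white noise model under the $L^2$ loss is studied in [6], [7]. Discrete distributions with $n>1$ are studied in [8], [9].

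Several of our tools come from earlier work. The quantization of samples through localized wavelets is from [3], and the two-layer design follows [1]. Coordinatewise sequential probability ratio tests for sparse recovery were analyzed by Malloy and Nowak [10]. That interaction saves a logarithm in sparse mean estimation was shown in [11], [12]. Reporting only threshold exceedances is an idea of Amiraz, Krauthgamer and Nadler [13]. Our lower bound uses the Bessel and sub-Gaussian information inequalities of [11], [14], sparse product priors as in [3], [11], and Poissonization (cf. [8]).

### C. Problem Formulation

Logarithms are natural. The constants $c,C>0$, and those hidden in $\preceq,\succeq,\asymp$, may depend on the model and on $r,p,q,s,L$, but not on $m,n,l$. For $a\in\mathbb R^K$, let $|a|_s=(K^{-1}\sum_\lambda|a_\lambda|^s)^{1/s}$.

Fix $1\le p,q,s\le\infty$ and $r$ with
$$r':=r-1/p>0.$$
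The unknown $f$ lies in a subset $\mathcal F$ of the ball of radius $L$ in $B^r_{p,q}[0,1]$. Terminal $i\in\{1,\dots,m\}$ holds $n$ samples from $p_f$, and all $N=mn$ samples are independent. It sends a message $B_i\in\{0,1\}^l$, which is a randomized function of its samples and of $B_1,\dots,B_{i-1}$. As in [1], we take $l\ge4$. The decoder computes $\hat f$ from all messages. The minimax risk is
$$R=\inf_{\text{protocols}}\ \sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_s^2 .$$
The problem of [1] is the case $p=q=s=2$.

## II. Main Results

For a real resolution $K\ge1$, put
$$\mu=\frac nK,\quad u=l\wedge\log\Big(e+\frac Kl\Big),\quad z=\sqrt{\frac{uK}{ml}},\quad \Lambda=\log(1+z),\quad v=u+\Lambda,$$
and $\zeta(x)=\log(1+\sqrt{x/\mu})$. Define the functions $g=g_1+g_2$ and $h=h_1+h_2$ of $K$ by
$$g_1=\frac{z\,\zeta(u)}u,\qquad g_2=\frac K{\sqrt{2^lN}},\qquad h_1=\frac{\Lambda\,\zeta(v)}v,\qquad h_2=g_2\wedge\mu^{-1/2}.$$
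Think of $[0,1]$ as divided into $K$ cells. Then $g$ is the error that communication forces on the heights of $K$ bumps, one per cell, and $h$ is the height below which rare bumps cannot be located. The largest $L^s$ norm that bumps of height at most $H$ can have within the ball is of order
$$\mathcal E(K,H)=\max_{1/K\le\rho\le1}\rho^{1/s}\big(H\wedge K^{-r}\rho^{-1/p}\big).$$
This equals $H\wedge K^{-r}$ for $s\le p$. For $s>p$,
$$\mathcal E(K,H)=H\wedge H^{1-p/s}K^{-rp/s}\wedge K^{-r'-1/s}.\tag{1}$$
The rate is
$$\varepsilon=\varepsilon_0+(ml)^{-r}+\varepsilon_g+\varepsilon_h,\tag{2}$$
where
$$\varepsilon_0=N^{-\frac r{2r+1}}+\Big(\frac{\log eN}N\Big)^{\frac{r'+1/s}{2r'+1}},\qquad \varepsilon_g=\sup_{K\ge1}\big(g(K)\wedge K^{-r}\big),\qquad\varepsilon_h=\sup_{K\ge1}\mathcal E(K,h(K)).$$
Let $\underline\varepsilon$ be defined in the same way, with $\zeta(x)$ replaced by $\underline\zeta(x)=1\wedge\sqrt{x/(2\mu)}$.

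The assumptions of the next theorem, and the notion of a *bounded* model, are stated in Sections IV and V.

**Theorem 1.** *Under Assumptions 1–3, the following hold for all $m,n\ge1$ and $l\ge4$.*

1. *If $s\notin\{p(r+1),p(2r+1)\}$, then $R\preceq\varepsilon^2$. At these two values, $R\preceq\varepsilon^2\log^C(eN)$.*
2. *If the model is bounded, then $R\succeq\varepsilon^2$. In general, $R\succeq\underline\varepsilon^2\succeq\varepsilon^2/\log^2(eN)$.*

For $p=\infty$, the exceptional value is $s=\infty$.

*Proof.* Combine Theorems 3 and 4. For the last inequality, note that $\zeta\preceq\underline\zeta\log(eN)$ at $u$ and $v$ when $K\le N^{1/r'}$. Larger $K$ contribute at most $K^{-r'}\le\varepsilon_0$ to the suprema. ∎

### A. Phase Transitions

To display the exponents, write $\approx$ for equality up to powers of $\log(eN)$, and let
$$N_\alpha=n\vee\Big\{N\wedge\big[ml\vee(lN)^{\frac{2\alpha+1}{2\alpha+2}}\big]\wedge(2^lN)^{\frac{2\alpha+1}{2\alpha+2}}\Big\},\qquad K_\circ=n\wedge ml .$$
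The effective sample size of [1] is $N_{ess}=N_r\wedge(ml)^{2r+1}$.

**Corollary 1.** *If $s\le p(r+1)$, then $\sqrt R\approx N_{ess}^{-r/(2r+1)}$. For larger $s$,*
$$\sqrt R\approx N_{ess}^{-\frac r{2r+1}}\ \vee\ N_{r'}^{-\frac{r'+1/s}{2r'+1}}\ \vee\ \mathcal E\Big(K_\circ,\frac{K_\circ}{\sqrt{lN}}\Big).\tag{3}$$
*When $K_\circ^{2r'+2}\le lN\le K_\circ^{2r+2}$, the last term equals $(lN)^{-(1-p/s)/2}K_\circ^{1-p(r+1)/s}$.*

*Proof.* Only $K\le N^{1/r'}$ matter, and there $g\approx h$ if $K\le ml$. Dropping logarithms in (2) gives $\varepsilon\approx(ml)^{-r}+\sup_K\mathcal E(K,\bar h(K))$, where
$$\bar h^2=\frac KN\Big[m\wedge\Big(1\vee\frac{K\wedge n}l\vee\frac K{2^l}\Big)\Big].$$
The equation $\bar h(K)=K^{-\alpha}$ has the root $K=N_\alpha^{1/(2\alpha+1)}$. The function $\mathcal E(K,\bar h)$ increases up to the root for $\alpha=r$ and decreases after the root for $\alpha=r'$. Between the roots it is nonincreasing if $s\le p(r+1)$. Otherwise its logarithm is piecewise linear in $\log K$, and its only possible concave corner is $K_\circ$. The terms of (3) correspond to these three points. ∎

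The first term of (3) comes from functions that oscillate everywhere, and the second from a single spike. The third is the new phase, and it can dominate only for $p(r+1)<s<p(2r+1)$. Its resolution is the one at which each terminal has about one sample per cell, or the whole system has about one bit per cell.

For example, take the Sobolev ball with $p=q=2$ and $r=1$, and let $s=5$, $m=n^2$, $l\asymp\sqrt n$. The supremum in $\varepsilon_h$ is attained, up to constants, at $K\asymp n/\log n$. There $\zeta\asymp\underline\zeta$, so in all five models
$$R\asymp n^{-17/10}(\log n)^{-2/5}.$$
The first two terms of (3) would each give only $n^{-7/4}$. The hardest functions have about $\sqrt n$ bumps among about $n$ cells.

### B. Comparisons with Previous Rates

*Remark 1.* For $p=q=s=2$, Corollary 1 returns the rate of [1]. Its logarithmic gap cannot simply be deleted. If $l\asymp\sqrt n$ and $ml\asymp n^{2r+1}$, then $N_{ess}\asymp ml$, whereas in a bounded model (2) gives
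$$R\asymp\big(ml\log n/(\log\log n)^2\big)^{-\frac{2r}{2r+1}}.$$

*Remark 2.* For $n=1$, the last term of (3) plays no role, and the exponents are those of [3].

*Remark 3.* If $N\le(n/\log en)^{2r'+1}$, then resolutions with $vK>n$ contribute $O(\varepsilon_0)$. Hence $\underline\varepsilon\asymp\varepsilon$, and for such dense samples the sharp lower bound does not need boundedness.

### C. Examples

In density estimation, $p_f=f$. In the regression models, $X=(T,Y)$ with $T$ uniform on $[0,1]$. The law of $Y$ given $T$ is $\mathrm{Bern}(f(T))$, $\mathcal N(f(T),1)$, $\mathrm{Poisson}(f(T))$ or $\mathcal N(0,f(T))$. In each case $\mathcal F$ consists of all members of the ball for which the model is defined. For densities, $L$ must exceed the norm of the constant $1$.

**Theorem 2.** *All five models satisfy Assumptions 1–3. Density estimation and binary regression are bounded, so for them $R\asymp\varepsilon^2$ whenever $s\notin\{p(r+1),p(2r+1)\}$.*

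The verification is in Appendix D.

## III. Preliminary Results for the Proof

### A. Besov Spaces and Wavelets

Take a boundary-corrected, compactly supported orthonormal wavelet basis of regularity greater than $r$. Write it as $(\psi_{j\lambda})$, with $j\ge0$ and $\lambda\in[K_j]$. Level $0$ holds the scaling functions, and $K_j\asymp2^j$. Put
$$a_{j\lambda}(F)=\sqrt{K_j}\int F\psi_{j\lambda},\qquad b_{j\lambda}(F)=\sqrt{K_j}\int F|\psi_{j\lambda}|.$$
The Besov norm of $F$ is the $\ell^q$ norm of $(K_j^r|a_j(F)|_p)_j$. We use the following standard facts. See [15, Section 4.3] for the first two and [16, Section 5.3.4] for the third.

**Lemma 1.**

1. $\sum_\lambda|\psi_{j\lambda}|\preceq\sqrt{K_j}$ *pointwise, and* $|b_j(F)|_s\preceq\|F\|_s$.
2. $\|F\|_s\preceq\sum_j|a_j(F)|_s$ *for $F\in B^r_{p,q}$. In particular, the ball is bounded in $L^\infty$.*
3. *If $G\in C^\infty(\mathbb R)$, then $F\mapsto G\circ F$ maps bounded subsets of $B^r_{p,q}$, $r>1/p$, to bounded subsets.*

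### B. Properties of the Rate Functions

A positive continuous function $\varphi$ has *slope* $\kappa$ on an interval if, for all $K\le K'$ in it, $\varphi(K')/\varphi(K)$ is within a factor $C\log^C(eK'/K)$ of $(K'/K)^\kappa$.

**Lemma 2.**

1. *The function $g_2$ has slope $1$. On consecutive, possibly empty intervals, $g_1$ and $h_2$ have slopes $1,\frac12$, and $h_1$ has slopes $1,\frac12,0$. On the last interval, $h_1\succeq1/\log(eK)$. Moreover $h\le g$, and $g\le(1+z)^2h$ for $K\le ml$.*
2. *Let $s>p$, and let $\varphi$ have slope $\kappa>0$ on a compact interval, with $\kappa(1-p/s)\ne rp/s$. Then the interval contains a point $K^\sharp$, called a peak, such that throughout the interval*
$$\mathcal E(K,\varphi(K))\preceq\mathcal E(K^\sharp,\varphi(K^\sharp))\,e^{-c|\log(K/K^\sharp)|}.$$
*The same holds for $h_1$ where its slope is $0$.*
3. *If $s<p(r+1)$, then $\varepsilon\asymp N^{-r/(2r+1)}+(ml)^{-r}+\varepsilon_g$.*

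*Proof.* 1) The functions $u,v$ are nondecreasing, have slope $0$, and lie between $1$ and $C\log(eK)$. If $\varphi$ is increasing with slope $\frac12$, then $\log(1+\varphi)$ has slope $\frac12$ where $\varphi\le1$ and slope $0$ elsewhere. This gives the slopes and the lower bound. For the comparisons, use that $\zeta(x)$ increases, $\zeta(x)/x$ decreases, and both $z/\Lambda$ and $v/u$ lie in $[1,1+z]$.

2) Each of the three branches in (1) has nonzero slope. Consider the minimum of the branches of positive slope and the minimum of the others. Take $K^\sharp$ where these two meet, or at the appropriate endpoint if they do not. Where $h_1$ has slope $0$, we have $\mathcal E(K,h_1)\asymp K^{-r'-1/s}$, and the left endpoint is a peak.

3) The first term of $\varepsilon_0$ dominates the second. For $s\le p$, the inequality $h\le g$ gives $\varepsilon_h\le\varepsilon_g$. For $s>p$, we may assume $\varepsilon_g\le\frac12$. At $K'=(2\varepsilon_g)^{-1/r}$ we then have $g(K')\le\varepsilon_g$. Bound $\mathcal E(K,g)$ by the first branch of (1) below $K'$, and by the second, which has negative slope, above $K'$. This gives $\varepsilon_h\preceq\varepsilon_g$. ∎

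### C. Protocols for Selecting Cells

In a *cell model* of size $K$, every sample is a mark in $\{\emptyset\}\cup([K]\times\{\pm1\})$. Each cell $\lambda\in[K]$ has probability at least $c_0/K$, for a known constant $c_0$. Given the cell, the sign has log-odds $\theta_\lambda$.

Fix a gap $H>0$ and a real $k\in[1,K]$, and put $\rho=k/K$ and $\Gamma=\log(e/\rho)$. Call a cell *null* if $\theta_\lambda\le-H$, and a *signal* if $\theta_\lambda\ge H$. An *$\alpha$-test* is a protocol that selects a set of cells so that:

- each null is selected with probability at most $\alpha\rho$;
- if at most $k$ cells are non-null, each signal is missed with probability at most $\alpha$.

**Lemma 3.** *There is a constant $A$ such that a $0.1$-test exists whenever $m\ge A$, $l\ge4$, $H\le K^{-r'}$ and*
$$\mathcal D:=\frac{k\Gamma^2}{ml}+\frac{h(K)+\sqrt{\Gamma K/N}+\Gamma\sqrt\rho\,g(K)}H\le\frac1A.\tag{4}$$

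The proof is in Appendix A. For odd $\nu\ge3$, the cellwise majority of $\nu$ independent runs is a $0.4^{\nu/2}$-test, because $2^\nu(0.1\rho)^{\nu/2}\le0.4^{\nu/2}\rho$.

## IV. Upper Bounds

We replace the sub-exponential estimator assumed in [1] by a bounded statistic with a smooth link. This avoids the loss caused by truncation.

**Assumption 1.** The sample is $X=(T,Y)$ with $T\in[0,1]$. There are a statistic $V(Y)\in[0,1]$ and a function $G\in C^\infty(\mathbb R)$, with $G'$ nowhere zero, such that
$$\mathbb E_f[V(Y)\varphi(T)]=\int_0^1G(f(t))\varphi(t)\,dt$$
for all $f\in\mathcal F$ and all bounded measurable $\varphi$.

**Theorem 3.** *Under Assumption 1, part 1 of Theorem 1 holds.*

Since $\mathcal F$ is bounded, we may assume that $\varepsilon$ is below a small constant. If $s<p(r+1)$, Lemma 2(3) allows us to replace $p=\infty$ by a large finite value. It also allows us to raise $s$ into $(p\vee2,\,p(r+1))$. This section therefore treats nonexceptional $s$ with $p<s<\infty$ and $s\ge2$. The remaining values are treated in Appendix B.

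### A. The Layered Estimation Protocol

**Preparation.** Only levels with $K_j\le K_{\max}:=\varepsilon^{-1/r'}$ are estimated. For the others, set $\hat\theta_j=0$. Each estimated level has a target accuracy $H_0$, and each run of a test has its own share of the samples and bits. Both are chosen in Section IV-B.

**Quantization.** Let $F=G\circ f$. This function is nonnegative and lies in a fixed Besov ball by Lemma 1. At a level of size $K$, a sample is turned into the mark $(\lambda,\pm1)$ with probability
$$c\big[A_0/K+K^{-1/2}V(Y)(\psi_{j\lambda}(T))_\pm\big],$$
and into $\emptyset$ otherwise. Here $A_0$ is a large constant, and $c$ is small enough that these probabilities sum to at most one. With $a^\pm_{j\lambda}=\sqrt K\int F(\psi_{j\lambda})_\pm$, we obtain a cell model with
$$\theta_{j\lambda}(f)=\log\frac{A_0+a_{j\lambda}^+}{A_0+a_{j\lambda}^-}.$$
Since $|\theta_{j\lambda}|\le|a_{j\lambda}(F)|/A_0$, a large $A_0$ ensures
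$$|\theta_j|_p\le K^{-r}/4,\qquad|\theta_j|_\infty\le K^{-r'}/4.\tag{5}$$
A terminal can subtract any known $\vartheta_\lambda\in[-1,1]$ from $\theta_\lambda$. It keeps each mark of the sign of $\vartheta_\lambda$ only with probability $e^{-|\vartheta_\lambda|}$. It can also reverse all signs. The result is again a cell model, with a fixed $c_0$.

**Estimation of the log-odds.** Put
$$H_i=2^iH_0,\qquad\rho_i=1\wedge(H_iK^r)^{-p},\qquad k_i=\rho_iK.$$
Start from $\hat\theta=0$, and go in decreasing order through all $i\ge0$ with $H_i\le K^{-r'}/4$. For these $i$ we have $k_i\ge1$.

At step $i$, let $\Delta=\theta-\hat\theta$. Run two $\alpha_i$-tests with gap $H_i/4$ and $k=k_i$, one for $\Delta-\frac34H_i$ and one for $-\Delta-\frac34H_i$. Add $H_i$ to $\hat\theta$ on the cells selected by the first test, and subtract $H_i$ on those selected by the second. All required shifts lie in $[-1,1]$. We take $\alpha_i=2^{-(s+3)i}$, which needs $O(i+1)$ runs of a $0.1$-test.

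**Decoding.** Output an $\hat f\in\mathcal F$ that minimizes $\sum_j|\theta_j(\hat f)-\hat\theta_j|_s$ to within $\varepsilon$.

### B. Error Analysis

The first lemma shows that the log-odds determine $f$ stably, although the cell probabilities are never estimated.

**Lemma 4.** *If $A_0$ is large enough, then $\|f-f'\|_s\preceq\sum_j|\theta_j(f)-\theta_j(f')|_s$ for all $f,f'\in\mathcal F$. Consequently*
$$\|\hat f-f\|_s\preceq\varepsilon+\sum_{K_j\le K_{\max}}|\hat\theta_j-\theta_j|_s .$$

*Proof.* Coordinatewise, $a(F)=(2A_0+b(F))\tanh(\theta/2)$. Writing primes for the quantities of $f'$, we get
$$|a-a'|\le(A_0+C)|\theta-\theta'|+|b-b'|\,|\theta'|.$$
We also have $\sum_j|\theta'_j|_\infty\le C/A_0$. Lemma 1 then gives
$$\|F-F'\|_s\le C(A_0+1)\sum_j|\theta_j-\theta_j'|_s+(C/A_0)\|F-F'\|_s,$$
with $C$ independent of $A_0$. Absorb the last term and use $|f-f'|\preceq|F-F'|$. The second claim follows from the triangle inequality, since the omitted levels contribute $O(K_{\max}^{-r'})$ by (5). ∎

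**Lemma 5.** *At each level, $\mathbb E|\hat\theta-\theta|_s^s\preceq\mathcal E(K,H_0)^s$. For $s=\infty$, the choice $\alpha_i=2^{-5i}/k_0$ gives $\mathbb E|\hat\theta-\theta|_\infty^2\preceq\mathcal E(K,H_0)^2$.*

*Proof.* If there are no steps, then $|\theta|_s\le K^{-r'-1/s}/4\le\mathcal E(K,H_0)$.

Otherwise, call a cell *spoiled* once it has been a selected null or a missed signal. By induction, an unspoiled cell satisfies $|\Delta_\lambda|\le H_i\wedge|\theta_\lambda|$ after step $i$. A cell first spoiled at step $i$ has final error at most $4H_i$.

Let $d_i$ be the expected number of spoiled cells after step $i$. If $\rho_i<1$, then by (5) at most $k_i/2$ cells have $|\theta_\lambda|>H_i/2$. So a test can face more than $k_i$ non-nulls only if more than $k_i/2$ cells are already spoiled. This has probability at most $2d_{i+1}/k_i$. If $\rho_i=1$, it cannot happen. In either case there are at most $k_i$ unspoiled signals, and therefore
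$$d_i\le d_{i+1}+2\alpha_ik_i+k_i\big(\alpha_i+2d_{i+1}/k_i\big)=3d_{i+1}+3\alpha_ik_i .$$
Hence $d_i\preceq\alpha_ik_0$. For finite $s$,
$$\mathbb E\sum_\lambda|\Delta_\lambda|^s\le\sum_\lambda(H_0\wedge|\theta_\lambda|)^s+\sum_id_i(4H_i)^s\preceq k_0H_0^s=K\,\mathcal E(K,H_0)^s .$$
For $s=\infty$, we get $\mathbb E|\Delta|_\infty^2\le H_0^2+\sum_id_i(4H_i)^2\preceq H_0^2$. ∎

We next divide the resources. Identify the terminals with the unit intervals of $[0,m]$. Give the runs, in their order of execution, consecutive intervals of lengths $wm$, where the *shares* $w$ sum to at most one. A run that owns a fraction of a terminal may use that fraction of its samples and bits. Different runs thus use independent samples, and the whole protocol is sequential.

**Lemma 6.** *Let $K\le K_{\max}$, $H\le K^{-r'}$ and $w\ge\log^{-6}(1/\varepsilon)$. A share $w$ suffices for a $0.1$-test if $\mathcal D\le cw^C$, where $\mathcal D$ is computed from $(m,n,l)$.*

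*Proof.* If $wm\ge A+2$, use the whole terminals in the interval, of which there are at least $wm-2$.

Otherwise the run owns a fraction at least $w/2$ of some terminal. Split this into $\lceil A\rceil$ virtual terminals with $n'\asymp wn$ samples and $l'\asymp wl$ bits. This is possible because $m\preceq1/w$, $ml\ge\varepsilon^{-1/r}$ and $N\ge\varepsilon^{-2}$. The same inequalities give $2^{l'}\ge K\vee16$. So for the new parameters the terms with $g_2$ and $h_2$ in (4) are dominated by the term $\sqrt{\Gamma K/N}$.

In both cases $m,n,l$ change by factors at most $C/w$. Then $u,z,\Lambda,v,\zeta$ change by at most a power of $C/w$, and $\mathcal D$ grows by at most such a power. Apply Lemma 3. ∎

**The target accuracies.** Put $K_*=(2\varepsilon)^{-1/r}$ and $y=K/K_*$. By (2),
$$K_*\le ml,\qquad g(K_*)\le\varepsilon .$$
Let $\gamma=r'/2$. Choose $\gamma'>0$ with $\frac12-\frac{pr'}4<\gamma'<\frac12$ and $\gamma'(1-p/s)\ne rp/s$. Define
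$$h_3=\sqrt{\frac KN\log\Big(e+\frac{K^{2r+1}}N\Big)},\qquad h_4=K_*^{-r}(y\wedge y^{-1})^\gamma,\qquad h_5=g(K_*)y^{\gamma'} .$$

**Lemma 7.** *Let $p<s\le\infty$ be nonexceptional. Then $\sup_K\mathcal E(K,h_t(K))\preceq\varepsilon$ for $t=1,\dots,5$. If $\sum_th_t\le H\le K^{-r'}$ and $\rho=1\wedge(HK^r)^{-p}$, then*
$$\frac{k\Gamma^2}{ml}\preceq\Big(\frac{h_4}H\Big)^c,\qquad\frac{h+\sqrt{\Gamma K/N}+\Gamma\sqrt\rho\,g}H\preceq\Big(\frac{h+h_3+h_5}H\Big)^{1/2}.\tag{6}$$

*Proof.* The first claim is immediate for $t=1,2,4$. For $t=3$, a peak is $N^{1/(2r+1)}$ if $s<p(2r+1)$, and $(N/\log eN)^{1/(2r'+1)}$ otherwise. The value there is $O(\varepsilon_0)$.

For $t=5$, the supremum is at most $K_*^{-r}$ if $\gamma'(1-p/s)<rp/s$. Otherwise it is $\tilde K^{-r'-1/s}$, where $h_5(\tilde K)=\tilde K^{-r'}$. This equation implies $\tilde y^{\,r+\gamma'}\ge\tilde K^{1/p}$ for $\tilde y=\tilde K/K_*$. By Lemma 2(1),
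$$h(\tilde K)\succeq\frac{1\wedge\tilde y^{1/2}g(K_*)}{\log^C(e\tilde K)}=\frac{1\wedge\tilde y^{1/2-\gamma'}\tilde K^{-r'}}{\log^C(e\tilde K)}\succeq\tilde K^{-r'}.$$
Hence $\tilde K^{-r'-1/s}\preceq\varepsilon_h$.

For (6), write $h_4K^r=y^{r\pm\gamma}$, with the plus sign for $y\le1$. Since $\kappa=1/(p(r\pm\gamma))<1$,
$$\frac{k\Gamma^2}{ml}\le y\rho\Gamma^2\preceq y\rho^\kappa\le(h_4/H)^{1/(r\pm\gamma)}.$$
Next, $\Gamma\preceq\log(eH/h_3)\log(e+K^{2r+1}/N)$, which gives $\sqrt{\Gamma K/N}/H\preceq(h_3/H)^{1/2}$.

Finally, $\Gamma\sqrt\rho\,g\preceq h_5$. For $y\le1$ this holds because the slopes of $g$ exceed $\gamma'$. For $y\ge1$ it holds because those slopes are at most $1$ and $\rho\le y^{-1-pr'/2}$. ∎

*Proof of Theorem 3 for finite nonexceptional $s$.* Apply Lemma 2(2) to each piece of $h_1,\dots,h_5$ on $[1,K_{\max}]$. This gives a bounded number of peaks. Let $D_j$ be the smallest value of $|\log(K_j/K^\sharp)|$ over these peaks, and put $\omega_j=(1+D_j)^{-2}$. Then $\sum_j\omega_j\preceq1$. At level $j$ choose
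$$H_0=A_2\,\omega_j^{-A_3}\sum_{t=1}^5h_t(K_j).$$
Give step $i$ the share $c\,\omega_j(i+1)^{-2}$, divided equally among its runs.

Both $D_j$ and $i$ are $O(\log(1/\varepsilon))$. Thus each run has a share $w\asymp\omega_j(i+1)^{-3}\ge\log^{-6}(1/\varepsilon)$. By (6), its load is $\mathcal D\preceq(2^iA_2\omega_j^{-A_3})^{-c}$. For large constants $A_2,A_3$, Lemma 6 therefore applies to every run.

The function $\mathcal E(K,\cdot)$ is nondecreasing and subadditive. Lemmas 4, 5 and 7, with Minkowski's inequality, give
$$\sqrt R\preceq\varepsilon+\sum_j\omega_j^{-A_3}\sum_t\mathcal E(K_j,h_t(K_j))\preceq\varepsilon+\varepsilon\sum_j(1+D_j)^{2A_3}e^{-cD_j}\preceq\varepsilon .\qquad∎$$

## V. Lower Bounds

Fix a constant $C_0$ of Besov norm less than $L$. Fix also a smooth $\Psi$ supported in $(0,1)$, with $\int\Psi=0$ and $\|\Psi\|_\infty=1$. For an integer $K$ and $a\in[0,a_0]^K$, where $a_0>0$ is a constant, put
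$$f_a(t)=C_0+\sum_{\lambda=1}^Ka_\lambda\Psi(Kt-\lambda+1),\qquad I_\lambda=\Big[\frac{\lambda-1}K,\frac\lambda K\Big).$$
The bumps have disjoint supports. Interpolating between $L^p$ and a Sobolev space of integer order above $r$ gives $\|f_a-C_0\|_{B^r_{p,q}}\preceq K^r|a|_p$.

The next two assumptions are versions of Assumptions 2 and 3 of [1]. We require them at all small heights, rather than only at height $K^{-r}$.

**Assumption 2.** Each $p_{f_a}$ is defined, and $f_a\in\mathcal F$ whenever $f_a$ lies in the ball. Under $p_{f_a}$, the event $T\in I_\lambda$ has probability $1/K$. The conditional law $P_{\lambda,a_\lambda}$ of $X$ on this event depends on $a$ only through $a_\lambda$.

**Assumption 3.** For distinct $x,x'\in[0,a_0]$, the ratio $U=\log(dP_{\lambda,x'}/dP_{\lambda,x})$ exists and satisfies
$$\mathbb E_{P_{\lambda,x}}\exp\Big(\frac{|U|}{C_1|x-x'|}\Big)\le2,$$
with $C_1$ independent of $K$ and $\lambda$. The model is *bounded* if also $|U|\le C_1|x-x'|$.

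**Theorem 4.** *Under Assumptions 2 and 3, $R\succeq\underline\varepsilon^2$. If the model is bounded, then $R\succeq\varepsilon^2$.*

We prove both statements together. For a model that is not bounded, read $\underline\zeta$ for $\zeta$ in this section and in Appendix C.

### A. An Information Inequality

Let $\mathbb P_a$ be the law under $f_a$ of the transcript, including any public randomness. Let $e_\lambda$ be the $\lambda$-th unit vector, and put
$$\mathcal T(a,\xi)=\frac1K\sum_\lambda\mathrm{TV}(\mathbb P_a,\mathbb P_{a+\xi e_\lambda}).$$

**Lemma 8.** *Uniformly over protocols and over $a\in[0,a_0/2]^K$:*

1. *$\mathcal T(a,\xi)\preceq\xi/h(K)$ for $0<\xi\le c$;*
2. *$\mathcal T(a,\xi)\preceq\xi/\big(g(K)+\sqrt{K/N}\big)$ for $0<\xi\le\xi_0(K,m,n,l)$, where $\xi_0>0$.*

The proof is in Appendix C.

### B. Proof of Theorem 4

We treat the terms of (2) separately. Rounding $K$ to an integer changes them only by constants.

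**1) The term $\varepsilon_h$.** Fix $\rho\in[1/K,1]$, and let $H=c(h(K)\wedge K^{-r}\rho^{-1/p})$ and $k=\rho K/2\ge\frac12$. Let $Z$ have i.i.d. $\mathrm{Bern}(\rho/2)$ coordinates, and take $f=f_{HZ}$. Let $\mathcal G$ be the set of binary vectors with at most $24k$ ones. For small $c$, we have $f_{HZ}\in\mathcal F$ whenever $Z\in\mathcal G$.

Choose $\hat Z\in\mathcal G$ to minimize $\|f_{H\hat Z}-\hat f\|_s$, and let $d$ be its Hamming distance from $Z$. Let $t_\lambda$ be the total variation distance between the transcript laws given $Z_\lambda=0$ and given $Z_\lambda=1$. By convexity, $\mathbb P(Z_\lambda=0)\ge\frac12$, and Lemma 8(1),
$$K^{-1}\sum_\lambda t_\lambda\le2\,\mathbb E\,\mathcal T(HZ,H)\le\tfrac12 .$$
Thus $\mathbb Ed\ge\sum_\lambda(\rho/2)(1-t_\lambda)\ge k/2$.

Outside $\mathcal G$ we have $d\le2\sum_\lambda Z_\lambda$. Since $\mathbb E(\sum_\lambda Z_\lambda)^2\le3k^2$, it follows that $\mathbb E[d;Z\notin\mathcal G]\le k/4$. On $\mathcal G$ we have $d\le48k$. Hence the event $\{Z\in\mathcal G,\ d\ge k/8\}$ has probability at least $1/384$. On this event,
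$$\|\hat f-f\|_s\ge\tfrac12\|f_{H\hat Z}-f_{HZ}\|_s\succeq H\rho^{1/s}.$$
Optimizing over $\rho$ and $K$ gives $R\succeq\varepsilon_h^2$.

**2) The terms $\varepsilon_g$ and $N^{-r/(2r+1)}$.** Let $H=c\,[(g+\sqrt{K/N})\wedge K^{-r}]$. Take an even $J$ so large that $\xi=H/J\le\xi_0$. Draw the $a_\lambda$ independently and uniformly from $\{\xi,2\xi,\dots,J\xi\}$. Then $f_a\in\mathcal F$.

Let $Q_{\lambda,i}$ be the transcript law given $a_\lambda=i\xi$, and put $t_\lambda=\sum_{i<J}\mathrm{TV}(Q_{\lambda,i},Q_{\lambda,i+1})$. By Lemma 8(2),
$$K^{-1}\sum_\lambda t_\lambda\le J\,\mathbb E\,\mathcal T(a,\xi)\le\tfrac12.$$
Also $\mathrm{TV}(Q_{\lambda,i},Q_{\lambda,i+J/2})\le t_\lambda$. The two-point bound for these pairs gives $\mathbb E\int_{I_\lambda}|\hat f-f_a|\succeq(H/K)(1-t_\lambda)$. Summing over $\lambda$ yields $\mathbb E\|\hat f-f_a\|_1\succeq H$. Now optimize over $K$.

**3) The term $(ml)^{-r}$.** Take $K=Cml$ and $H=cK^{-r}$. The Varshamov–Gilbert lemma [17] gives $e^{cK}$ vectors in $\{0,H\}^K$ whose functions are at mutual $L^1$ distance $\succeq H$. The messages carry at most $ml$ bits, so Fano's inequality gives $R\succeq H^2$.

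**4) The second term of $\varepsilon_0$.** We may assume that $N$ is large. Take $K\asymp(N/\log N)^{1/(2r'+1)}$ and $H=cK^{-r'}$. The $K$ functions $f_{He_\lambda}\in\mathcal F$ are at mutual distance $\succeq HK^{-1/s}$. By Assumption 3, the Kullback–Leibler divergences between their $N$-sample laws are at most $CNH^2/K\le\frac14\log K$. Fano's inequality completes the proof. ∎

## Appendix A. Proof of Lemma 3

### A. Coins

The data of a terminal can be generated by drawing the multinomial cell counts $N_\lambda$ and, independently, an i.i.d. sign sequence for each cell.

A *$(\beta,\pi)$-coin* is a rule that extracts from these data a set of *available* cells and one sign for each, with two properties. First, each cell is available with probability at least $\pi$, and the availability indicators are negatively associated. Second, given the available set, the sign of cell $\lambda$ has a law depending only on $\lambda$. Its log-odds are at least $\beta$ for a signal and at most $-\beta$ for a null.

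*Runs.* For an integer $1\le x\le n$, call a cell available if $N_\lambda\ge x$ and its first $x$ signs agree. Their common sign has log-odds $x\theta_\lambda$. The indicators are negatively associated, because multinomial counts are, and this property is preserved by adjoining independent variables and by taking increasing functions of disjoint groups [18]. Splitting the $n$ samples into $x$ groups shows that $\mathbb P(N_\lambda\ge x)\ge[c(1\wedge\mu/x)]^x$. The signs agree with probability at least $2^{-x}$. We obtain a coin with
$$\beta=xH,\qquad\pi=[c(1\wedge\mu/x)]^x.\tag{7}$$

*Votes.* Let $\mu\ge1$ and $\delta=\sqrt\mu H$. Every cell is available, and its vote is the sign of the sum $S$ of its marks, with ties broken fairly. For a signal, Hoeffding's inequality bounds the probability of a negative vote by
$$\mathbb Ee^{-cN_\lambda H^2}\le e^{-c'\delta^2}.\tag{8}$$
The mean vote is $\mathbb E\tanh(\theta_\lambda|S|/2)$. The Paley–Zygmund inequality gives $\mathbb P(|S|\ge c\sqrt\mu)\ge c$, so this mean is $\succeq1\wedge\delta$. Nulls are symmetric. We obtain a coin with $\pi=1$ and $\beta=c(\delta+\delta^2)$.

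### B. The Walk Test

**Lemma 9.** *Take a $(\beta,\pi)$-coin and $\Gamma'\ge1$, and put $\tau=\frac l{\log(e/\pi)}\wedge2^l\pi$. Let $\mathcal S$ be a set of cells determined by earlier terminals, with $\mathbb E|\mathcal S|\le K'$. Then $\lfloor m/2\rfloor$ terminals can select a subset of $\mathcal S$ containing each null with probability at most $e^{-\Gamma'-4}$. If at most $k$ cells are non-null, each signal belongs to $\mathcal S$ but is not selected with probability at most*
$$e^{-5}+\frac Cm\Big[(1+\beta^{-2})\frac{K'+k\Gamma'^2}\tau+\frac{1+\Gamma'/\beta+\Gamma'/\beta^2}\pi\Big].\tag{9}$$

*Proof.* Each cell of $\mathcal S$ has a counter that starts at $0$. The cell is active until its counter reaches $-\lceil5/\beta\rceil$ or $b=\lceil(\Gamma'+4)/\beta\rceil$. It is selected if the counter reaches $b$.

Put $l'=l\wedge\lceil\log_2(8/\pi)\rceil$, $t=\lfloor l/l'\rfloor$ and $W=2^{l'-3}$. A terminal inspects the first $tW$ active cells and reports the first $t$ available ones with their signs, taking all of them if there are fewer. The signs are added to the counters. There are at most $(2eW)^t\le2^l$ possible messages, and $t\wedge tW\pi\succeq\tau$.

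The reports on a given cell form an initial segment of an i.i.d. sequence. By the gambler's ruin formula, a null reaches $b$ with probability at most $e^{-\beta b}$. A signal reaches the lower barrier with probability at most $e^{-5}$.

The drift of a null or a signal has size at least $\tanh(\beta/2)$. So the expected number of reports is $O(1+\beta^{-2})$ for a null and $O(1+\Gamma'/\beta+\Gamma'/\beta^2)$ for a signal. For any cell it is at most $b^2$, which bounds the mean exit time from $(-b,b)$ at every drift.

It remains to bound the probability that a signal $\lambda$ is still active at the end. Suppose that it is active at terminal $i$. Let $J_i$ be the number of reports of that terminal, and let $J_{i\lambda}$ indicate a report on $\lambda$. We claim that, given the past,
$$\mathbb E[J_i/\tau+J_{i\lambda}/\pi]\ge c.\tag{10}$$

If at least $tW$ cells are active, the number of available inspected cells has mean at least $tW\pi$ and variance at most its mean. The second moment method gives $\mathbb EJ_i\succeq t\wedge tW\pi$.

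Otherwise $\lambda$ is inspected. Consider the event that at least $t$ other inspected cells are available. If its probability is at least $\frac12$, then $\mathbb EJ_i\ge t/2$. If not, negative association gives $\mathbb EJ_{i\lambda}\ge\pi/2$. This proves (10).

Summing (10) over $i$ shows that the expected number of terminals at which $\lambda$ is active is at most a constant times the bracket in (9). Markov's inequality finishes the proof. ∎

The *basic test* is this test with $\Gamma'=\Gamma$, using votes if $\mu\ge1$ and runs of length one otherwise. Its bound (9) is at most
$$e^{-5}+C\Big[\frac{K'+k\Gamma^2}K\Big(\frac K{ml}+\frac{g_0^2}{H^2}\Big)+\frac1m+\frac{\Gamma K}{NH^2}\Big],\qquad g_0^2=\frac K{ml}\log\Big(1+\frac1\mu\Big)+g_2^2.\tag{11}$$
Under the hypotheses of Lemma 3, the last two terms in the bracket are $O(1/A)$. Note also that $k\Gamma^2\preceq K$ and $g_0^2\preceq ug^2$.

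### C. The Three Cases

Every construction below ends with a walk test with $\Gamma'=\Gamma$, so the requirement on nulls holds. We bound the probability of missing a signal, assuming that at most $k$ cells are non-null. The constants are chosen in this order: $C_2$ large, $z_0\le1$ small, $A_1$ large, $A$ large.

When $z\le z_0$, we have $K/(ml)\le z_0^2$, and Lemma 2(1) gives $H\succeq Ag$.

**Case 1: $z\le z_0$, and either $u\le\mu$ or $u<C_2\log(e+u/\mu)$.** If $\mu\ge1$, these conditions give $u\preceq\mu$. If $\mu<1$, they give $u\preceq\log(e/\mu)$. In both cases $g_0\preceq g$. By (11), the basic test on all cells misses with probability at most $e^{-5}+C(z_0^2+1/A)$.

**Case 2: $z\le z_0$, $u>\mu$ and $u\ge C_2\log(e+u/\mu)$.** Use runs of length
$$x=\Big\lfloor\frac u{C_2\log(e+u/\mu)}\Big\rfloor\asymp\frac u{\zeta(u)}.$$
We have $x\le n$, since $u\le\log(e+K)\le n\log(e+K/n)$. For large $C_2$, (7) allows us to take $\pi=e^{-u/2}$. Then $\tau\succeq l/u$ and $\beta\succeq Axg_1\succeq Az$. Also $e^u\le2K/l$, because $u\ge2$.

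Run the walk test on all cells with $\Gamma'=\Gamma\wedge u$. Its bound (9) is at most
$$e^{-5}+C(1+\beta^{-2})\big(z^2+ue^{u/2}/m\big)\le e^{-5}+C(z_0^2+A^{-2}).$$
If $\Gamma\le u$, we are done. Otherwise apply the basic test, with the remaining terminals, to the selected cells. Here $K'=k+Ke^{-u}$ and $k\Gamma^2\preceq K/\Gamma$, so $K'+k\Gamma^2\preceq K/u$. Since $g_0^2\preceq ug^2$, the bound (11) is again at most $e^{-5}+C(z_0^2+1/A)$.

**Case 3: $z>z_0$.** Now $\Lambda\succeq1$ and $m\le K/z_0^2$. From $Ah_1\le H\le K^{-r'}$ and $v\preceq\log(eK)$ we get $\zeta(v)\preceq K^{-r'/2}/A$. Hence
$$\mu\succeq A^2K^{r'}v.\tag{12}$$
Thus $\zeta(x)\asymp\sqrt{x/\mu}$ for $x\le v$. With $\delta=\sqrt\mu H$ and $Q=ml(1\wedge\delta^2)$, condition (4) yields
$$\delta\succeq A\Lambda/\sqrt v,\qquad Q\succeq Ak\Gamma^2.$$
For large $A$ we have $\delta^{-2}\le u$, and so $K/Q\le z^2$. Put
$$\Theta=A_1+2\log(1\vee K/Q),\qquad\eta=e^{-\Theta}.$$
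Then $\Theta\le C(A_1)(\Lambda\wedge\Gamma)$, and
$$\Theta^2(k+\eta K)/Q\le C(A_1)/A+Ce^{-A_1/2}.\tag{13}$$
The right side can be made as small as we wish.

We first *screen* the cells, leaving $O(k+\eta K)$ of them in expectation and losing each signal with small probability. The basic test is then run on the survivors. By (13), its bound (11) is close to $e^{-5}$.

Screening is stopped after $\lfloor m/2\rfloor$ terminals, and returns the empty set if unfinished. By Markov's inequality, it suffices to show that without this cap it uses a small multiple of $m$ terminals in expectation. Let $C_3$ be a large constant.

*(a) Suppose $l\ge C_3\Theta$.* Let $n_0=\lfloor c_0\mu/2\rfloor$. By (12) and a Chernoff bound, all $mK$ counts are at least $n_0$ with probability at least $0.99$. At a cost of $0.01$, we may therefore analyze screening as if each terminal had exactly $n_0$ independent signs in each cell.

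A terminal *flags* a cell if the sum $S$ of these signs is at least $x=\Theta/H$. Let $\pi$ be the probability of a flag at log-odds $H$. A signal is flagged with probability at least $\pi$. The likelihood ratio of $-H$ to $H$ is $e^{-HS}$, so a null is flagged with probability at most $\eta\pi$.

Make $M=\lceil5/\pi\rceil$ passes over the cells not yet flagged, each pass with new terminals, and keep all flagged cells. A signal is lost with probability at most $e^{-5}$. The expected number of survivors is at most $k+6\eta K$.

We now bound $M$. We have
$$x^2/n_0\asymp\Theta^2/\delta^2\le C(A_1)v/A^2,$$
and so $x\le n_0$. For fair signs, the standard binomial bound $\mathbb P(S\ge x)\ge ce^{-Cx^2/n_0}$ holds on $0\le x\le n_0$. It gives $\log M\le C(1+\Theta^2/\delta^2)$.

- If $\Lambda\le u/4$, this implies $M\le Ce^{u/8}$. Moreover $e^u\le e+mz^2\le e+me^{u/2}$, so $M\le Cm^{1/4}$.
- If $\Lambda>u/4$, then $\delta^2/\Theta$ is large. So $x$ is less than half the mean of $S$ at log-odds $H$, and Chebyshev's inequality gives $M\le10$.

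Flags are reported in words of $l'=\lceil\log_2(1+M/\eta)\rceil$ bits. A word gives the position of the first flag among the next $2^{l'}-1$ cells of the pass, or says that there is none. Scanning resumes after that flag or after those cells. The bounds on $M$ give
$$l'\le C\Theta+u/4\le l,\qquad l'\le C\Theta^2ml/Q .$$
Each terminal sends $\lfloor l/l'\rfloor$ words. A pass needs one word per flag and at most $1+\eta K/M$ further words. So the expected number of terminals is at most
$$2M+\frac{2l'}l(k+7\eta K)\le Cm^{1/4}+Cm\,\Theta^2(k+\eta K)/Q .$$
By (13) and $m\ge A$, this is a small multiple of $m$.

*(b) Suppose $l<C_3\Theta$.* Then $v\le C(A_1)\Lambda$, so $\delta^2/\Theta$ is large. The ratio $m/\Theta$ is also large, because $m\ge A\Gamma^2/l$.

We use a *block search*. Split the cells into consecutive blocks of size $2^D$, where $D=\lceil\Theta/\log2\rceil$; the last block may be smaller. Make $D+1$ passes, each with new terminals. In a pass, one bit per block says whether the responsible terminal has a positive vote in that block. Positive blocks are halved for the next pass, and the others are discarded. The positive singletons of the last pass survive.

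By (8), a signal is lost with probability at most $(D+1)e^{-c\delta^2}\le0.01$. A block of nulls is positive with probability at most $2^De^{-c\delta^2}\le0.01$. The expected numbers $n_i$ of blocks therefore satisfy
$$n_1\le\eta K+1,\qquad n_{i+1}\le2(k+0.01n_i).$$
Hence $n_i\le\eta K+4k$ for all $i$. The expected number of terminals is at most $(D+1)(1+(\eta K+4k)/l)$. By (13) and $Q\le ml$, this is a small multiple of $m$.

In every case the miss probabilities add up to less than $0.1$. ∎

## Appendix B. The Remaining Cases of Theorem 3

### A. The Supremum Norm with $p<\infty$

Here $\mathcal E(K,H)=H\wedge K^{-r'}$. Lemma 7, applied at a small constant multiple of $K_{\max}$, shows that $(h+h_3+h_5)(K_{\max})\preceq\varepsilon$. In particular, the interval on which $h_1$ has slope $0$ lies beyond $K_{\max}$. All other slopes are positive, so for some $c_1>0$,
$$h+h_3+h_5\preceq\varepsilon(K/K_{\max})^{2c_1}\qquad(K\le K_{\max}).$$
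Put $h_6=\varepsilon(K/K_{\max})^{c_1}$. Define $\omega_j$ from the two peaks $K_*$ and $K_{\max}$, and take $H_0=A_2\omega_j^{-A_3}(h_4+h_6)$. These targets sum to $O(\varepsilon)$. By Lemmas 4 and 5, it suffices to carry out tests of level $\alpha_i=2^{-5i}/k_0$.

Give step $i$ the share $w=c\,\omega_j(i+1)^{-2}$. Since
$$k_0\le(K^{-r'}/h_6)^p\le(K_{\max}/K)^C,\tag{14}$$
the step needs $O((i+1)\log(eK_{\max}/K))$ runs. The second bound in (6) now gains a factor $(K/K_{\max})^{c_1/2}$, which pays for the additional runs. Every run has a share at least $\log^{-6}(1/\varepsilon)$. So Lemma 6 applies unless
$$k_i\Gamma^2/(ml)\ge\log^{-C}(1/\varepsilon).$$

In that case $K\ge k_i\ge ml/\log^C(1/\varepsilon)\ge\varepsilon^{-c}$. By (14), $K_{\max}/K$ is at least a positive power of $1/\varepsilon$, and hence so is $H_i/h$. Also $z\ge\log^{-C}(1/\varepsilon)$, so $h\ge(1\wedge\mu^{-1/2})/\log^C(1/\varepsilon)$. As $H_i\le1$, we conclude that $\mu H_i^2\ge\varepsilon^{-c}$. We also have $mK\le\varepsilon^{-C}$.

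Form terminals from the share $w$ as in Lemma 6. By (8), all their votes on nulls and signals are correct, except with probability $\exp(-\varepsilon^{-c})\le\alpha_i\rho_i$. Perform each of the two tests by a single block search that starts from at most $k_i$ blocks of size $O(K/k_i)$. Terminals may be reused between passes, and the search returns the empty set if the bits run out.

With correct votes no null is selected. If at most $k_i$ cells are non-null, the search finds all signals within $O(k_i\Gamma)$ bits. The share contains $\succeq w^2ml$ bits, which is enough by the first bound in (6). ∎

### B. The Exceptional Values

Give all runs equal shares, and take $H_0=\log^C(1/\varepsilon)\sum_{t\le5}h_t$. There are $O(\log^3(1/\varepsilon))$ runs.

For $p<\infty$, the proof of Lemma 7 is unchanged, except that its bound for $h_3$ may lose a logarithm.

For $p=s=\infty$, take $\rho_i=1$, $\gamma'=\frac14$ and $\alpha_i=2^{-5i}/K$. A step occurs only if $H_i\le K^{-r}$, which forces $y\le(h_4/H_i)^{1/(r+\gamma)}\le1$. So (6) holds again. Also $h_t\wedge K^{-r}\preceq\varepsilon$ for every $t$.

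In both cases Lemmas 4–6 give $\sqrt R\preceq\varepsilon\log^C(1/\varepsilon)$. Finally, $\varepsilon\ge N^{-1/2}$. ∎

## Appendix C. Proof of Lemma 8

**Reduction to one terminal.** For an $l$-bit encoder of $n$ samples, consider the sum over $\lambda$ of the $\chi^2$ divergences of its output under $a+\xi e_\lambda$ from its output under $a$. Let $\Xi$ be the supremum of this sum over all encoders.

Fix $\lambda$, and let $\mathcal L_i$ be the likelihood ratio of the first $i$ messages. It is a martingale under $\mathbb P_a$. Stop it when first $|\mathcal L_i-1|\ge1$, or at time $m$, and call the result $\mathcal L^*$. Then
$$\mathrm{TV}(\mathbb P_a,\mathbb P_{a+\xi e_\lambda})=\mathbb E(1-\mathcal L_m)_+\le\mathbb E|\mathcal L^*-1|.$$
Before stopping, $\mathcal L_i\le2$. So $\mathbb E(\mathcal L^*-1)^2$ is at most four times the expected sum of the conditional $\chi^2$ divergences of the $m$ messages. Averaging over $\lambda$ and using the Cauchy–Schwarz inequality gives
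$$\mathcal T(a,\xi)\le2\sqrt{m\Xi/K}.\tag{15}$$

**Poissonization.** Give the terminal a $\mathrm{Poisson}(n)$ number of samples. It encodes the first $n$ if it has that many, and sends an extra symbol otherwise. Each $\chi^2$ divergence is multiplied by $\mathbb P(\mathrm{Poisson}(n)\ge n)\ge\frac12$.

The cells are now independent. The likelihood ratio for cell $\lambda$ is $e^{S_\lambda}$, where $S_\lambda$ is a sum of $\mathrm{Poisson}(\mu)$ independent copies of the variable $U$ in Assumption 3.

Let $B$ be the new message. For variables $Z_\lambda$ that depend on their respective cells, define the seminorm $\mathcal N$ by
$$\mathcal N(Z)^2=\sum_\lambda\mathrm{Var}\big(\mathbb E[Z_\lambda\mid B]\big).$$
Then $\Xi\le2\sup\mathcal N(e^S-1)^2$, the supremum being over encoders. We use two inequalities in the style of [11], [14]:
$$\mathcal N(Z)^2\le\big(K\wedge(2^l+1)\big)\max_\lambda\mathrm{Var}Z_\lambda,\tag{16}$$
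$$\mathcal N(Z)^2\le2\sigma^2\log(2^l+1)\quad\text{if each }Z_\lambda-\mathbb EZ_\lambda\text{ is }\sigma\text{-sub-Gaussian}.\tag{17}$$

To check them, center the $Z_\lambda$. The factor $K$ in (16) follows from Jensen's inequality. Bessel's inequality gives $\sum_\lambda(\mathbb E[Z_\lambda\mathbf 1_{B=b}])^2\le\mathbb P(b)\max_\lambda\mathrm{Var}Z_\lambda$, which yields the other factor. For (17), every vector $t$ satisfies
$$\exp\langle t,\mathbb E[Z\mid b]\rangle\le e^{\sigma^2\|t\|^2/2}/\mathbb P(b).$$
Hence $\|\mathbb E[Z\mid b]\|^2\le2\sigma^2\log(1/\mathbb P(b))$ in the Euclidean norm. Average over $b$.

**The variance bound.** By Assumption 3, $\mathrm{Var}(e^{S_\lambda})=\exp(\mu\mathbb E(e^U-1)^2)-1\preceq\mu\xi^2$ whenever $\xi\le c\wedge\mu^{-1/2}$. In this range, (15) and (16) give
$$\mathcal T(a,\xi)\preceq\xi/\big(g_2+\sqrt{K/N}\big).\tag{18}$$

**The truncated bound.** Let $x\ge u$, and put
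$$t_0=\frac{\zeta(x)}{C_1\xi},\qquad y_0=\frac x{t_0},\qquad\sigma^2=\frac x{t_0^2}.$$
Assume that $t_0\ge8$. Let $\phi(y)=e^y-1-y$, and drop the index $\lambda$. Since $\mathbb Ee^U=1$, for $1\le|t|\le t_0$ we have
$$\log\mathbb Ee^{tS}=\mu\,\mathbb E[\phi(tU)-t\phi(U)]\le2\mu\,\mathbb E\phi(|tU|)\le\sigma^2t^2.\tag{19}$$
The last step uses that $\phi(y)/y^2$ is increasing. In a bounded model it also uses $2\mu\phi(\zeta(x))\le\mu(e^{\zeta(x)}-1)^2=x$. In general it uses $\mathbb E\phi(|U|/(C_1\xi))\le1$, $\underline\zeta\le1$ and $2\mu\underline\zeta(x)^2\le x$. For $|t|\le1$, the left side of (19) is at most $\sigma^2$ by convexity.

Split $e^S-1=Z'+Z''$, where $Z'=(e^S-1)\mathbf 1\{|S|\le4y_0\}$.

After centering, $Z'$ is sub-Gaussian with parameter $C\sigma e^{4y_0}$. For $\sigma\ge1$ this follows from $|Z'|\le e^{4y_0}$. For $\sigma<1$, Chernoff's bound with $t=y/(4\sigma^2)$ gives
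$$\mathbb P(|S|>y)\le2e\cdot e^{-3y^2/(16\sigma^2)}\qquad(0\le y\le4y_0),$$
and we use $|Z'|\le e^{4y_0}|S|\mathbf 1\{|S|\le4y_0\}$.

For $Z''$, note that $(e^S-1)^2\le S^2e^{2|S|}\preceq t_0^{-2}e^{t_0|S|/2}$ and $\mathbf 1\{|S|>4y_0\}\le e^{t_0|S|/2-2x}$. By (19),
$$\mathbb EZ''^2\preceq t_0^{-2}e^{-2x}\,\mathbb Ee^{t_0|S|}\preceq\sigma^2e^{-x}.$$

The definition of $u$ gives $K\wedge(2^l+1)\preceq le^u$. Applying (17) to $Z'$ and (16) to $Z''$, we obtain $\Xi\preceq l\sigma^2e^{8y_0}$. Since $\sigma^2=y_0^2/x\le y_0^2/u$, (15) becomes
$$\mathcal T(a,\xi)\preceq y_0e^{4y_0}/z.\tag{20}$$

**Conclusion.** For part 1, take $x=v$, so that $y_0=C_1\Lambda\xi/h_1$. If $\xi\le h_1/(8C_1)$, then $t_0\ge8$ and $4y_0\le\Lambda/2$. Since $\Lambda e^{\Lambda/2}\le e^\Lambda-1=z$, (20) gives $\mathcal T\preceq\xi/h_1$. If $\xi\le h_2$, then (18) gives $\mathcal T\preceq\xi/h_2$. For larger $\xi$ these two bounds are trivial, and together they prove part 1.

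For part 2, take $x=u$, so that $y_0=C_1z\xi/g_1$. For small $\xi$ we have $t_0\ge8$ and $y_0\le1$, and (20) gives $\mathcal T\preceq\xi/g_1$. Combine this with (18). ∎

## Appendix D. Proof of Theorem 2

For density estimation, let $T=X$ and let $Y$ be constant. Assumption 1 holds with the following choices, where $\Phi$ is the standard normal distribution function.

| Model | $V(Y)$ | $G(x)$ |
|---|---|---|
| Density | $1$ | $x$ |
| Binary | $Y$ | $x$ |
| Gaussian | $\mathbf 1\{Y>0\}$ | $\Phi(x)$ |
| Poisson | $\mathbf 1\{Y=0\}$ | $e^{-x}$ |
| Heteroskedastic | $(1+\cos Y)/2$ | $(1+e^{-x/2})/2$ |

Take $C_0=1$ for densities, and a small $C_0\in(0,\frac12]$ for the regressions. Let $a_0=C_0/2$. Assumption 2 holds for densities because $\int\Psi=0$, and for the regressions because the design is uniform.

For Assumption 3, let $\vartheta,\vartheta'\in[C_0/2,3C_0/2]$ be the values at $T$ of the two functions. Then $|\vartheta-\vartheta'|\le|x-x'|$. In the first two models, $U$ is $\log(\vartheta'/\vartheta)$ or $\log((1-\vartheta')/(1-\vartheta))$, so $|U|\preceq|x-x'|$. In the other three, $U$ is respectively
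$$(\vartheta'-\vartheta)\Big(Y-\frac{\vartheta+\vartheta'}2\Big),\qquad Y\log\frac{\vartheta'}\vartheta-(\vartheta'-\vartheta),\qquad\frac12\log\frac\vartheta{\vartheta'}+\frac{Y^2}2\Big(\frac1\vartheta-\frac1{\vartheta'}\Big).$$
These are bounded by $C|x-x'|$ times $1+|Y|$, $1+Y$ and $1+Y^2$, respectively. In its own model, each of these variables has a uniformly bounded exponential moment of some positive order. So Assumption 3 holds for large $C_1$. ∎
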